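\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Multi-marginal $c$-splitting potentials are pairwise\\ up to a factor of order $\sqrt d$}
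\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Splitting potentials for the cost $c=\frac12\|x_1+\cdots+x_N\|^2$ on $(\RR^d)^N$ can be produced by adding two-marginal Young--Fenchel inequalities. Bartz, Bauschke and Wang showed that this construction reaches every $c$-splitting set when $d=1$, but not when $d=2$. We ask by how much it misses: what is the least $K$ such that $K$ times any $c$-splitting tuple dominates a tuple built in this way? We prove that $K$ can be chosen independently of $N$ and that its exact order is $\sqrt d$. For potentials which vanish at the origin, the two-marginal functions are given by an explicit formula. For quadratic potentials the optimal factor is exactly the maximal projection constant of $d$-dimensional real Banach spaces; thus it is $4/3$ in the plane and the golden ratio in $\RR^3$. When $N$ is fixed and $d$ is unrestricted, the optimal factor for general potentials lies between $\sqrt N-1$ and $\sqrt N$, and it equals $3/2$ for three marginals. By duality, the same constants compare the multi-marginal transport value with the sum of the two-marginal values.
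\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49Q22, 49N15; Secondary 26B25, 46B07, 47H05.

\noindent{\bfseries Keywords:}
$c$-splitting tuple, cyclic monotonicity, multi-marginal optimal transport, projection constant, Wasserstein barycenter, Young--Fenchel inequality.
}

\section{Introduction}

Optimal transport is far better understood for two marginals than for many (see the survey~\cite{Pass}), so it is useful to know how much of a multi-marginal problem can be recovered from two-marginal ones. We study this for the classical cost of Knott and Smith~\cite{KS} and of Gangbo and \'Swi\c ech~\cite{GS},
\begin{equation}\label{cost}
c(x_1,\ldots,x_N)=\tfrac12\|x_1+\cdots+x_N\|^2,\qquad x_1,\ldots,x_N\in\RR^d,
\end{equation}
which also governs Wasserstein barycenters~\cite{AC}. Given probability measures $\mu_1,\ldots,\mu_N$ with finite second moments, Kellerer's duality~\cite{Kel} reads
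\[
\max_{\pi}\int c\,d\pi=\min\Big\{\sum_{i}\int u_i\,d\mu_i\ \Big|\ c(x_1,\ldots,x_N)\le\sum_i u_i(x_i)\Big\},
\]
where $\pi$ runs over the couplings of the $\mu_i$. A set $\Gamma$ on which such an inequality is an equality is called $c$-splitting, and $u=(u_1,\ldots,u_N)$ is then a $c$-splitting tuple of $\Gamma$. By a theorem of Griessler~\cite{Gri}, these sets are exactly the $c$-cyclically monotone ones.

Bartz, Bauschke and Wang~\cite{BBW} obtained explicit $c$-splitting tuples by adding one Young--Fenchel inequality for each pair of indices. For the cost~\eqref{cost} their tuples are
\begin{equation}\label{bbw}
u_i=\tfrac12\|\cdot\|^2+\sum_{k>i}f_{i,k}+\sum_{k<i}f_{k,i}^*.
\end{equation}
They proved that every set with cyclically monotone two-marginal projections is split by a tuple of this form. Together with Carlier's theorem~\cite{Car}, this accounts for all $c$-splitting sets when $d=1$. For $d=2$ and $N=3$ they found a $c$-splitting set none of whose two-marginal projections is monotone, so~\eqref{bbw} does not suffice in general. The qualitative theory was continued in~\cite{BBPW}.

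Here we ask a quantitative question which, to our knowledge, has not been considered. Call a tuple \emph{pairwise} if it dominates a tuple of the form~\eqref{bbw}. \emph{What is the least $K$ such that $Ku$ is pairwise for every $c$-splitting tuple $u$?} In other words, what factor is lost if every inequality $c\le\sum_iu_i$ must be derived from inequalities in two variables? We denote this factor by $\kappa(N,d)$ and prove the following.
\begin{itemize}
\item The factor is bounded independently of the number of marginals, and
\[
\sqrt{\pi(d-1)/2}\ \le\ \sup_N\kappa(N,d)\ \le\ 2\sqrt{\pi d}-1
\]
(Theorem~\ref{t:dim}). If $u_i(0)=0$ for all $i$, then the factor $\sqrt{\pi d}$ suffices and the two-marginal functions are explicit (Theorem~\ref{t:explicit}).
\item For quadratic tuples, the optimal factor over all $N$ is exactly the maximal absolute projection constant $\lambda(d)$ of Banach space theory (Theorem~\ref{t:quad}). This yields a sharp trace inequality for barycenters of Gaussian measures (Corollary~\ref{c:gauss}).
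\item For each $N$ we have $\sqrt N-1<\sup_d\kappa(N,d)<\sqrt N$, and $\kappa(3,d)=3/2$ for all $d\ge2$ (Theorem~\ref{t:N}).
\end{itemize}
We do not determine the exact value of $\sup_N\kappa(N,d)$ for $d\ge 2$. Our bounds for it differ by a factor of less than $2\sqrt2$.

The closest earlier results that we know of are on the primal side. For the minimization of $\sum_{i<j}\|x_i-x_j\|^2$, gluing two-marginal optimal plans along a random reference marginal loses at most a factor $2$; see von Lindheim~\cite{vL}. That cost is a separable function minus $2c$. The optimal plans are therefore the same as ours, but multiplicative estimates do not transfer. We do use the gluing idea for the upper bound in Theorem~\ref{t:N}. For density matrices, the quantum analogue of the Gaussian case, Nuradha, Mishra, Leditzky and Wilde~\cite[Theorem~5.33]{NMLW} place multivariate fidelities between the average pairwise Holevo and Uhlmann fidelities. Corollary~\ref{c:gauss} compares the multi-marginal value with the Uhlmann average from both sides, with the best constant in each real dimension. Other borrowed ideas are credited where they occur.

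Section~2 contains the duality argument, the explicit construction and the dependence on $d$. Section~3 treats quadratic tuples, and Section~4 treats the dependence on $N$. We first fix notation.

Let $N\ge2$, $I=\{1,\ldots,N\}$, $H=\RR^d$, $X=H^N$ and $q=\frac12\|\cdot\|^2$. For a symmetric matrix $A$ we put $q_A(x)=\frac12\scal{x}{Ax}$. For $f\colon H\to\RX$, the Fenchel conjugate is $f^*$, the set where $f$ is finite is $\dom f$, and $f$ is proper if this set is nonempty. The function $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere. A \emph{tuple} is a family $u=(u_i)_{i\in I}$ of proper functions, and $(\oplus u)(x)=\sum_iu_i(x_i)$. The projection of $\Gamma\subseteq X$ onto the coordinates $i,j$ is $\Gamma_{i,j}$.

Let $\omega$ be the uniform probability measure on the unit sphere of $H$, and set
\[
\gamma_d=\Big(\int|\theta_1|\,d\omega(\theta)\Big)^{-1}.
\]
This is the $1$-summing norm of the identity of $H$~\cite{Gor}. The sequence $(\gamma_d)$ begins $1,\pi/2,2$, is increasing, and satisfies $\gamma_d\gamma_{d+1}=\pi d/2$. Hence
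\begin{equation}\label{gamma}
\sqrt{\pi(d-1)/2}\le\gamma_d\le\sqrt{\pi d/2}.
\end{equation}

The letter $\mu$ stands for a family $(\mu_i)_{i\in I}$ of probability measures on $H$ with finite second moments. Taking maxima over random vectors $\xi_i$ with laws $\mu_i$, we set
\[
M_{i,j}=\max\EE\scal{\xi_i}{\xi_j},\qquad
\cP(\mu)=\sum_{i,j\in I}M_{i,j},\qquad
\cT(\mu)=\max\EE\Big\|\sum_{i\in I}\xi_i\Big\|^2 .
\]
In particular $M_{i,i}=\EE\|\xi_i\|^2$. In $\cP$ each pair chooses its own coupling, while in $\cT$ one coupling serves all pairs, so $\cT\le\cP$.

As in~\cite{BBW}, transport problems are written as maximization problems. The cost is always~\eqref{cost}, which is called $c_3$ there. It is nonnegative, which makes multiplicative comparisons meaningful.

\section{Pairwise tuples and an explicit construction for general potentials}

We start with the two kinds of tuples that are to be compared.

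\begin{definition}
A tuple $u$ is a $c$-splitting tuple of $\Gamma\subseteq X$ if $c\le\oplus u$ on $X$, with equality on $\Gamma$. It is a $c$-splitting tuple if this holds for some nonempty $\Gamma$.
\end{definition}

\begin{definition}\label{d:pair}
A tuple $v$ is pairwise if there are functions $f_{i,j}\colon H\to\RX$, where $i,j\in I$ and $i=j$ is allowed, such that
\begin{equation}\label{young}
\scal xy\le f_{i,j}(x)+f_{j,i}(y)\qquad\text{for all } x,y\in H \text{ and } i,j\in I,
\end{equation}
and $\sum_{j\in I}f_{i,j}\le v_i$ for each $i\in I$. We let $\kappa(N,d)$ be the infimum of the numbers $K\ge1$ such that $Ku$ is pairwise for every $c$-splitting tuple $u$.
\end{definition}

\begin{remark}
Condition~\eqref{young} holds if and only if $f_{i,i}\ge q$ for all $i$ and $f_{j,i}\ge f_{i,j}^*$ for all $i<j$. Thus the pairwise tuples are those which dominate a tuple~\eqref{bbw}. Summing~\eqref{young} gives $c\le\oplus v$. If a $c$-splitting tuple of $\Gamma$ is pairwise, then all the summed inequalities are equalities on $\Gamma$, so every $\Gamma_{i,j}$ is cyclically monotone. Conversely, a nonempty set with this property has a pairwise $c$-splitting tuple by~\cite[Theorem~2.7]{BBW}. The sets studied in~\cite{BBW} therefore correspond to the factor $K=1$.
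\end{remark}

We shall use two known facts, whose short proofs we recall. The first is essentially~\cite[Theorem~4.1]{BBPW}.

\begin{fact}\label{f:conj}
A tuple $u$ satisfies $c\le\oplus u$ if and only if $\sum_iu_i^*\le q$.
\end{fact}

\begin{proof}
Both conditions say that $\scal{s}{\sum_ix_i}\le q(s)+\sum_iu_i(x_i)$ for all $s\in H$ and $x\in X$.
\end{proof}

\begin{fact}\label{f:red}
\emph{(i)} Let $K\ge 1$. If $\cP\le K\cT$ holds for a family of centered measures, then it holds after each measure is translated. If it holds for all families of centered, finitely supported measures, then it holds for all $\mu$.

\emph{(ii)} If the $\mu_i$ are finitely supported, then the support of an optimal plan has a $c$-splitting tuple $u$ with $\dom u_i=\supp\mu_i$ and $2\sum_i\int u_i\,d\mu_i=\cT(\mu)$.
\end{fact}

\begin{proof}
(i) Translating centered measures by $b_1,\ldots,b_N$ adds $\|\sum_ib_i\|^2$ to both $\cP$ and $\cT$. Both functionals are continuous for the quadratic Wasserstein distance, for which finitely supported measures are dense. (ii) Apply linear programming duality, and extend the dual solution by $+\infty$.
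\end{proof}

Pairwise tuples can be recognized by testing them against measures.

\begin{lemma}\label{l:dual}
A tuple $v$ is pairwise if and only if
\begin{equation}\label{test}
\cP(\mu)\le2\sum_{i\in I}\int v_i\,d\mu_i
\end{equation}
whenever each $\mu_i$ is finitely supported in $\dom v_i$. Consequently, $\kappa(N,d)$ is the least $K\ge1$ such that $\cP(\mu)\le K\cT(\mu)$ for all $\mu$.
\end{lemma}

\begin{proof}
If $v$ is pairwise, then $M_{i,j}\le\int f_{i,j}\,d\mu_i+\int f_{j,i}\,d\mu_j$, and summation gives~\eqref{test}.

Conversely, assume~\eqref{test} and fix points $e_i\in\dom v_i$. Let $E=\prod_iE_i$, where $E_i$ is a finite subset of $\dom v_i$ containing $e_i$. Let $\mathcal F$ be the polyhedron of families $f_{i,j}\colon E_i\to\RR$ which satisfy~\eqref{young} on the sets $E_i\times E_j$. If each $\mu_i$ is supported in $E_i$, two-marginal duality gives
$\min_{f\in\mathcal F}\sum_{i,j}\int f_{i,j}\,d\mu_i=\frac12\cP(\mu)$.
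Hence, by linear programming duality,
\[
\min_{f\in\mathcal F}\ \max_{x\in E}\Big(\sum_{i,j}f_{i,j}(x_i)-(\oplus v)(x)\Big)
=\max_{\mu}\Big(\tfrac12\cP(\mu)-\sum_i\int v_i\,d\mu_i\Big)\le0 .
\]
So some $f\in\mathcal F$ satisfies
\begin{equation}\label{sumdom}
\sum_{i,j}f_{i,j}(x_i)\le(\oplus v)(x)
\end{equation}
on $E$. After adding a constant to $f_{i,j}$ and subtracting it from $f_{j,i}$, we may assume that $f_{i,j}(e_i)=f_{j,i}(e_j)$.

The numbers $f_{i,j}(e_i)$ are now at least $\frac12\scal{e_i}{e_j}$, and their sum is at most $(\oplus v)(e)$. They are therefore bounded independently of $E$. For $z\in E_i$ we have $f_{i,j}(z)\ge\scal z{e_j}-f_{j,i}(e_j)$. Moreover, \eqref{sumdom} at the point obtained from $e$ by replacing $e_i$ with $z$ bounds $\sum_jf_{i,j}(z)$ from above. Thus $f_{i,j}(z)$ lies in a compact interval which depends on $i,j,z$ but not on $E$. Each constraint is closed and involves finitely many values. By Tychonoff's theorem there are functions $f_{i,j}\colon\dom v_i\to\RR$ which satisfy~\eqref{young} and~\eqref{sumdom} on the whole domains. We extend them by $+\infty$.

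By~\eqref{sumdom}, the numbers $\delta_i=\sup_{\dom v_i}(\sum_jf_{i,j}-v_i)$ are finite and have a nonpositive sum. Adding $(\delta_j-\delta_i)/N$ to $f_{i,j}$ preserves~\eqref{young} and gives $\sum_jf_{i,j}\le v_i$. So $v$ is pairwise.

Finally, suppose that $\cP\le K\cT$. Every $c$-splitting tuple $u$ satisfies $\cT(\mu)\le2\sum_i\int u_i\,d\mu_i$, so $Ku$ satisfies~\eqref{test}. In the other direction, apply~\eqref{test} to $Ku$ with $u$ as in Fact~\ref{f:red}(ii), and then use Fact~\ref{f:red}(i).
\end{proof}

Our construction rests on the following scalar inequality.

\begin{lemma}\label{l:scalar}
Set $h(t)=\max\{0,\,t,\,(t+1)/2\}$. For all $a\in\RR$ and $\tau>0$,
\[
h(a-\tau)+h(a-1/\tau)\ge a/\sqrt2 .
\]
\end{lemma}

\begin{proof}
We may assume that $a>0$ and $\tau\le1$. Put $\tau_0=\sqrt2-1$. If $\tau\le\tau_0$, then
\[
h(a-\tau)\ge\frac{1-\tau}{1+\tau}\,(a-\tau)+\frac{2\tau}{1+\tau}\cdot\frac{a-\tau+1}2=\frac a{1+\tau}\ge\frac a{\sqrt2}.
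\]
If $1-\tau\ge\tau_0a$, then $h(a-\tau)\ge(a+1-\tau)/2\ge a/\sqrt2$. In the remaining case we have $(1-\tau)/\tau<\sqrt2$ and $1-\tau<\tau_0a$. Using $h(t)\ge(t+1)/2$ twice, we get
\[
h(a-\tau)+h(a-1/\tau)\ge a-\frac{(1-\tau)^2}{2\tau}\ge a-\frac{\tau_0a}{\sqrt2}=\frac a{\sqrt2}.\qedhere
\]
\end{proof}

We now define $f_{i,j}(x)$ by averaging $u_j^*$ over a sphere which passes through the origin and is centered on the ray through $x$. The sphere does not depend on $j$, so Fact~\ref{f:conj} controls the sum over $j$, however large $N$ is.

\begin{theorem}\label{t:explicit}
Let $u$ be a $c$-splitting tuple with $u_i(0)=0$ for all $i\in I$. For $x\in\dom u_i\setminus\{0\}$ set
\begin{equation}\label{formula}
\ell_i(x)=\frac{\gamma_d\,u_i(x)}{\|x\|},\qquad
f_{i,j}(x)=\frac{\sqrt2\,\|x\|}{\ell_i(x)}\int u_j^*\Big(\ell_i(x)\Big(\frac x{\|x\|}+\theta\Big)\Big)\,d\omega(\theta).
\end{equation}
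Set $f_{i,j}(0)=0$, and $f_{i,j}=+\infty$ outside $\dom u_i$. Then~\eqref{young} holds, and
\[
\sum_{j\in I}f_{i,j}\le\sqrt2\,\gamma_d\,u_i\le\sqrt{\pi d}\;u_i\qquad\text{for each } i\in I.
\]
\end{theorem}

\begin{proof}
Setting all variables but one equal to $0$ shows that $u_i\ge q$, so $\ell_i(x)>0$. Since $u_j(0)=0$, we have $u_j^*\ge0$. By Fact~\ref{f:conj}, each $u_j^*$ is then finite, and hence continuous. Thus the $f_{i,j}$ are well defined and nonnegative. For a unit vector $e$ we have $\int q(e+\theta)\,d\omega(\theta)=1$, so Fact~\ref{f:conj} yields
\[
\sum_{j}f_{i,j}(x)\le\frac{\sqrt2\,\|x\|}{\ell_i(x)}\,\ell_i(x)^2=\sqrt2\,\gamma_d\,u_i(x).
\]
By~\eqref{gamma}, $\sqrt2\,\gamma_d\le\sqrt{\pi d}$.

It remains to prove~\eqref{young} for nonzero $x\in\dom u_i$ and $y\in\dom u_j$. Put
\[
\ell=\ell_i(x),\qquad \tau=\frac{\ell_j(y)}{\ell},\qquad
a=\frac{\gamma_d\scal xy}{\|x\|\|y\|},\qquad
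\eta(\theta)=\frac{\gamma_d\scal\theta y}{\|y\|}.
\]
For $s=\ell\,(x/\|x\|+\theta)$ we have
\[
u_j^*(s)\ge\big(\scal sy-u_j(y)\big)_+=\frac{\ell\,\|y\|}{\gamma_d}\big(a-\tau+\eta(\theta)\big)_+ .
\]
Under $\omega$, the variable $\eta$ is symmetric, is almost surely nonzero, and satisfies $\int|\eta|\,d\omega=1$. Integrating $t+\eta$ over the empty set, over the whole sphere and over $\{\eta>0\}$, we see that $\int(t+\eta)_+\,d\omega\ge h(t)$ for every $t\in\RR$. This gives the first of the inequalities
\[
f_{i,j}(x)\ge\frac{\sqrt2\,\|x\|\|y\|}{\gamma_d}\,h(a-\tau),\qquad
f_{j,i}(y)\ge\frac{\sqrt2\,\|x\|\|y\|}{\gamma_d}\,h(a-1/\tau),
\]
and the second follows by exchanging $(i,x)$ with $(j,y)$. By Lemma~\ref{l:scalar}, the sum of the right-hand sides is at least $\|x\|\|y\|\,a/\gamma_d=\scal xy$.
\end{proof}

Next we find the exact constant for marginals carried by lines. The extremal families come from vectors spread uniformly over the sphere, as in the classical lower bound for the little Grothendieck inequality (see~\cite{AN}).

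\begin{proposition}\label{p:lines}
If each $\mu_i$ is concentrated on a line in $\RR^d$, then $\cP(\mu)\le\gamma_d\cT(\mu)$. No smaller constant is valid for all $N$.
\end{proposition}

\begin{proof}
First let $\mu_i=\frac12(\delta_{a_i}+\delta_{-a_i})$. Set $g(\theta)=\sum_i|\scal{a_i}\theta|$ and
\[
R=\max_{\|\theta\|=1}g(\theta)=\max_{\epsilon_i=\pm1}\Big\|\sum_i\epsilon_ia_i\Big\| .
\]
The plan which gives equal mass to a maximizing choice of signs and to its negative shows that $\cT(\mu)=R^2$. Also $M_{i,j}=|\scal{a_i}{a_j}|$. Hence
\[
\cP(\mu)=\sum_jg(a_j)\le R\sum_j\|a_j\|=R\,\gamma_d\int g\,d\omega\le\gamma_d\cT(\mu).
\]
Suppose that the $a_i$ are unit vectors whose empirical measures tend to $\omega$ as $N\to\infty$. The $1$-Lipschitz functions $g/N$ then tend to $1/\gamma_d$ uniformly on the sphere. So $\cP/N^2\to\gamma_d^{-1}$ and $\cT/N^2\to\gamma_d^{-2}$, which proves sharpness.

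In general, $\mu_i$ is the law of $b_i+Q_i(t)a_i$, where $t$ is uniform on $]0,1[$ and $Q_i$ is nondecreasing. Let $\mu_i^t$ give mass $\frac12$ to each of the values at $t$ and $1-t$, so that $\mu_i=\int_0^1\mu_i^t\,dt$. An optimal coupling of $\mu_i$ and $\mu_j$ matches $t$ with $t$ if $\scal{a_i}{a_j}\ge0$, and with $1-t$ otherwise. In both cases it is a mixture of couplings of $\mu_i^t$ and $\mu_j^t$. The first part and Fact~\ref{f:red}(i) now give
\[
\cP(\mu)\le\int_0^1\cP(\mu^t)\,dt\le\gamma_d\int_0^1\cT(\mu^t)\,dt\le\gamma_d\cT(\mu).
\]
In the last step we mixed optimal plans of the families $\mu^t$. They can be chosen measurably, since only finitely many sign patterns compete.
\end{proof}

\begin{theorem}\label{t:dim}
For every $d\ge1$,
\[
\gamma_d\le\sup_N\kappa(N,d)\le\min\big\{d,\ 2\sqrt2\,\gamma_d-1\big\}.
\]
\end{theorem}

\begin{proof}
We use the description of $\kappa$ in Lemma~\ref{l:dual}. The lower bound is Proposition~\ref{p:lines}.

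On the real line $\cP=\cT$, because the comonotone coupling is optimal for every pair. Let $\mu^{(k)}$ be the family of laws of the $k$th coordinates. Every coupling of $\mu^{(k)}$ extends to a coupling of $\mu$, so $\cP(\mu)\le\sum_k\cP(\mu^{(k)})=\sum_k\cT(\mu^{(k)})\le d\,\cT(\mu)$.

For the remaining bound we may assume that the $\mu_i$ are centered and finitely supported. Take an optimal plan and a tuple $u$ as in Fact~\ref{f:red}(ii). The support of the plan contains a point $b$ such that $s=\sum_ib_i$ satisfies $\|s\|^2\le\cT(\mu)$. Set
\[
\tilde u_i(z)=u_i(b_i+z)-u_i(b_i)-\scal sz .
\]
Since $(\oplus u)(b)=c(b)=q(s)$, we have
\[
(\oplus\tilde u)(z)\ge c(b+z)-q(s)-\scal s{\textstyle\sum_iz_i}=c(z)\qquad(z\in X).
\]
Also $\tilde u_i(0)=0$. By Theorem~\ref{t:explicit}, $K\tilde u$ is pairwise for $K=\sqrt2\,\gamma_d$. Let $\tilde\mu_i$ be the translate of $\mu_i$ by $-b_i$. Its mean is $-b_i$, so
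\[
\cP(\tilde\mu)=\cP(\mu)+\|s\|^2,\qquad
2\sum_i\int\tilde u_i\,d\tilde\mu_i=\cT(\mu)-\|s\|^2+2\|s\|^2 .
\]
Now~\eqref{test} gives $\cP(\mu)\le K\cT(\mu)+(K-1)\|s\|^2\le(2K-1)\cT(\mu)$.
\end{proof}

\begin{remark}
Let the $\mu_i$ be centered, and let $w_i>0$ be weights with sum $1$. A Wasserstein barycenter is the law of $\sum_iw_i\xi_i$ under a coupling which maximizes its variance (see~\cite{AC}). Apply Theorem~\ref{t:dim} to the laws of the $w_i\xi_i$. It shows that this variance lies between $V/(2\sqrt{\pi d})$ and $V$, where $V=\sum_{i,j}w_iw_jM_{i,j}$. The number $V$ depends only on the weights, the variances and the pairwise Wasserstein distances.
\end{remark}

\section{Quadratic $c$-splitting tuples and projection constants}

The examples of~\cite{BBW} in dimension $d\ge2$ have potentials which are quadratic forms, possibly restricted to subspaces. For such potentials we can identify the optimal factor.

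\begin{definition}
A quadratic $c$-splitting tuple is a tuple $u_i=q_{A_i}^*$, where the matrices $A_i$ are symmetric and positive semidefinite, and $\sum_iA_i\preceq\Id$.
\end{definition}

Here $q_A^*=q_{A^\dagger}+\iota_{\ran A}$, where $A^\dagger$ is the pseudoinverse. By Fact~\ref{f:conj}, the condition $\sum_iA_i\preceq\Id$ is equivalent to $c\le\oplus u$, and equality holds at the origin. If $\sum_iA_i=\Id$, then $u$ is a $c$-splitting tuple of
\begin{equation}\label{lin}
\Gamma=\big\{(A_1s,\ldots,A_Ns)\ \big|\ s\in H\big\},
\end{equation}
because $u_i(A_is)=q_{A_i}(s)$.

\begin{definition}
The maximal absolute projection constant $\lambda(d)$ is the least number such that every $d$-dimensional subspace of every real Banach space is the range of a linear projection of norm at most $\lambda(d)$.
\end{definition}

Part (i) below is due to Chalmers and Lewicki~\cite{CL1}; see also~\cite[Theorem~1]{FS}. In part (ii), the general bound is from~\cite{KaSn}. The value $\lambda(2)$ was conjectured by Gr\"unbaum and established in~\cite{CL2}, and the other values are in~\cite[Theorem~2.4]{DL}.

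\begin{fact}\label{f:proj}
\emph{(i)} $\lambda(d)$ is the supremum of $\sum_{\alpha,\beta=1}^nt_\alpha t_\beta|\scal{a_\alpha}{a_\beta}|$ over all $n$, all unit vectors $t\in\RR_+^n$, and all $a_1,\ldots,a_n\in\RR^d$ with $\sum_\alpha a_\alpha a_\alpha^T=\Id$.

\emph{(ii)} $\lambda(d)\le\sqrt d$, and $\lambda(2)=\frac43$, $\lambda(3)=\frac{1+\sqrt5}2$, $\lambda(7)=\frac52$, $\lambda(23)=\frac{14}3$.
\end{fact}

The proof of the next theorem scales the variables by a Perron vector. This device is familiar from the theory of matrices of factor width two~\cite{BCPT}.

\begin{theorem}\label{t:quad}
\emph{(i)} If $u$ is a quadratic $c$-splitting tuple on $\RR^d$, then $\lambda(d)\,u$ is pairwise, and each $f_{i,j}$ can be taken to be a quadratic form on $\ran A_i$.

\emph{(ii)} If $0<K<\lambda(d)$, then there are $N$ and positive definite matrices $A_1,\ldots,A_N$ with sum $\Id$ such that $Ku$ is not pairwise.
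\end{theorem}

\begin{proof}
(i) By the spectral theorem, $A_i=\sum_{\alpha\in J_i}a_\alpha a_\alpha^T$, where $(a_\alpha)_{\alpha\in J_i}$ is an orthogonal basis of $\ran A_i$. We take the index sets $J_i$ to be disjoint and call their union $J$. Then
\[
u_i\Big(\sum_{\alpha\in J_i}z_\alpha a_\alpha\Big)=\frac12\sum_{\alpha\in J_i}z_\alpha^2 .
\]
Let $G$ be the $J\times J$ matrix with entries $G_{\alpha\beta}=|\scal{a_\alpha}{a_\beta}|$. Decomposing $\Id-\sum_iA_i$ in the same way, we extend $(a_\alpha)_{\alpha\in J}$ to a family as in Fact~\ref{f:proj}(i). Hence $\scal t{Gt}\le\lambda(d)$ for every unit vector $t\in\RR_+^J$. Since $G$ is symmetric with nonnegative entries, it is a direct sum of irreducible blocks. The Perron--Frobenius theorem, applied to each block, yields numbers $t_\alpha>0$ with
\begin{equation}\label{perron}
\sum_{\beta\in J}G_{\alpha\beta}t_\beta\le\lambda(d)\,t_\alpha\qquad(\alpha\in J).
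\end{equation}
Set $f_{i,j}=+\infty$ outside $\ran A_i$, and
\begin{equation}\label{quadf}
f_{i,j}\Big(\sum_{\alpha\in J_i}z_\alpha a_\alpha\Big)=\frac12\sum_{\alpha\in J_i}\sum_{\beta\in J_j}G_{\alpha\beta}\frac{t_\beta}{t_\alpha}\,z_\alpha^2 .
\end{equation}
By~\eqref{perron}, $\sum_jf_{i,j}\le\lambda(d)\,u_i$. For $x=\sum_{\alpha\in J_i}z_\alpha a_\alpha$ and $y=\sum_{\beta\in J_j}z'_\beta a_\beta$,
\[
\scal xy\le\sum_{\alpha,\beta}G_{\alpha\beta}|z_\alpha z'_\beta|
\le\frac12\sum_{\alpha,\beta}G_{\alpha\beta}\Big(\frac{t_\beta}{t_\alpha}z_\alpha^2+\frac{t_\alpha}{t_\beta}z_\beta'^{\,2}\Big)=f_{i,j}(x)+f_{j,i}(y).
\]

(ii) Choose $a_1,\ldots,a_N$ and $t$ as in Fact~\ref{f:proj}(i) such that $L=\sum_{i,j}t_it_j|\scal{a_i}{a_j}|>K$. Choose $\varepsilon>0$ with $(1-\varepsilon)L>K$, and set
\[
A_i=(1-\varepsilon)a_ia_i^T+\frac\varepsilon N\Id .
\]
These matrices are positive definite and sum to $\Id$. From $q_{A_i}\ge\frac{1-\varepsilon}2\scal{a_i}\cdot^2$ we obtain
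\begin{equation}\label{uline}
u_i(za_i)\le\frac{z^2}{2(1-\varepsilon)}\qquad(z\in\RR).
\end{equation}
For $\mu_i=\frac12(\delta_{t_ia_i}+\delta_{-t_ia_i})$ it follows that
\[
2\sum_i\int Ku_i\,d\mu_i\le\frac K{1-\varepsilon}<L=\cP(\mu).
\]
By Lemma~\ref{l:dual}, $Ku$ is not pairwise.
\end{proof}

Note that part (ii) excludes all functions $f_{i,j}$, quadratic or not.

\begin{example}
When the $A_i$ are positive definite and commute, the set~\eqref{lin} is that of~\cite[Example~3.4]{BBW}, and its quadratic tuple is pairwise. Theorem~\ref{t:quad} says that dropping commutativity costs exactly $\lambda(d)$ in the worst case. The counterexample~\cite[Example~3.5]{BBW} is also quadratic. After $q$ is added to its potentials, it corresponds to
\[
A_1=\frac16\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad
A_2=\frac16\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
A_3=\frac16\begin{pmatrix}3&-1\\-1&5\end{pmatrix}.
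\]
This tuple $u$ is not pairwise, but $\frac43u$ is.
\end{example}

We now pass to Gaussian marginals. Let $C_1,\ldots,C_N$ be positive definite $d\times d$ matrices, and let $w_i>0$ be weights with sum $1$. By~\cite[Theorem~6.1]{AC}, the covariance $C$ of the barycenter of the measures $\mathcal N(0,C_i)$ is the positive definite solution of $C=\sum_iw_i(C^{1/2}C_iC^{1/2})^{1/2}$.

\begin{corollary}\label{c:gauss}
In this setting,
\[
\tr C\ \le\ \sum_{i,j\in I}w_iw_j\tr\big(C_i^{1/2}C_jC_i^{1/2}\big)^{1/2}\ \le\ \lambda(d)\tr C ,
\]
and $\lambda(d)$ is the best constant valid for all $N$.
\end{corollary}

\begin{proof}
Put $\mu_i=\mathcal N(0,w_i^2C_i)$. The middle expression equals $\cP(\mu)$, by the formula for the Wasserstein distance between Gaussian measures~\cite{DoLa}. The matrices
\[
A_i=w_iC^{-1/2}(C^{1/2}C_iC^{1/2})^{1/2}C^{-1/2}
\]
sum to $\Id$ and satisfy $A_iCA_i=w_i^2C_i$. So if $Y$ has law $\mathcal N(0,C)$, then $(A_iY)_{i\in I}$ is a coupling of $\mu$ concentrated on~\eqref{lin}. With $u_i=q_{A_i}^*$ we get $\cT(\mu)=2\sum_i\int u_i\,d\mu_i=\tr C$. The left inequality is thus $\cT\le\cP$. The right one follows by integrating~\eqref{young} for the quadratic forms~\eqref{quadf}.

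For sharpness, take $a_i,t,L,\varepsilon$ and $u$ from the proof of Theorem~\ref{t:quad}(ii), and let $\mu_i=\mathcal N(0,t_i^2a_ia_i^T+\delta\Id)$. As $\delta\downarrow0$ we have $\cP(\mu)\to L$, while~\eqref{uline} gives $\cT(\mu)\le2\sum_i\int u_i\,d\mu_i\le(1-\varepsilon)^{-1}+O(\delta)$. Hence $\cP(\mu)>K\cT(\mu)$ for small $\delta$.
\end{proof}

For $d\ge2$, the Cauchy--Schwarz inequality gives $\gamma_d>\sqrt d\ge\lambda(d)$. So quadratic tuples are not the worst case in any such dimension. Proposition~\ref{p:lines} suggests a question that we leave open: is $\sup_N\kappa(N,d)=\gamma_d$? In the plane, Theorem~\ref{t:dim} places this supremum between $\pi/2$ and $2$.

\section{A fixed number of marginals in high dimension}

We now fix $N$ and let $d$ be arbitrary. To make $\cP/\cT$ large, we look for good two-marginal couplings of which only a few can be followed at once. They will be the matchings in a graph without short cycles. The vectors placed at its vertices are truncated versions of the wave functions on regular trees used, for example, in~\cite{CGHV}.

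\begin{lemma}\label{l:tree}
Let $N\ge7$, $\rho=\sqrt{N-1}$, $D=N-2$ and $\varepsilon>0$. There are a finite graph with vertex set $V=V_1\sqcup\cdots\sqcup V_N$ and unit vectors $(x_v)_{v\in V}$ in $\RR^V$ with the following properties.

\emph{(i)} The edges consist of one perfect matching between $V_i$ and $V_j$ for each $i<j$, and there is no cycle of length at most $N$.

\emph{(ii)} If $v$ and $w$ are adjacent, then $|\scal{x_v}{x_w}-1/\rho|\le\varepsilon$.

\emph{(iii)} If $v$ and $w$ are distinct and not adjacent, then $\scal{x_v}{x_w}\le D^{-3}+\varepsilon$.
\end{lemma}

\begin{proof}
Let $B$ be the adjacency operator of the infinite $(N-1)$-regular tree. By Kesten's theorem~\cite{Kes}, the spectral measure $\nu$ of $B$ at a vertex has support $[-2\sqrt D,2\sqrt D]$. This interval contains $\rho$. Approximating a bump function at $\rho$, we find a real polynomial $p$ such that
\[
\int p(t)^2\,d\nu(t)=1,\qquad\int(t-\rho)^2p(t)^2\,d\nu(t)\le\varepsilon^2 .
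\]
The vectors $y_v=p(B)\delta_v$ have norm $1$ and satisfy $\|\sum_{w\sim v}y_w-\rho y_v\|\le\varepsilon$. By the symmetry of the tree, $\scal{y_v}{y_w}$ depends only on $r=\dist(v,w)$, and we denote it by $\tilde k_r$. It vanishes for $r>2\deg p$. Taking inner products in the last inequality gives
\[
\tilde k_0=1,\qquad|(N-1)\tilde k_1-\rho|\le\varepsilon,\qquad
|\tilde k_{r-1}+D\tilde k_{r+1}-\rho\tilde k_r|\le\varepsilon\quad(r\ge1).
\]
Define $k_0=1$, $k_1=1/\rho$ and $k_{r+1}=(\rho k_r-k_{r-1})/D$. Since $N\ge7$, we have $\rho+2\le D$, and induction shows that $|\tilde k_r-k_r|\le\varepsilon$ for all $r$. Using $D=\rho^2-1$, we compute
\[
k_2=0,\quad k_3=-\frac1{\rho D},\quad k_4=-\frac1{D^2},\quad k_5=-\frac1{\rho D^3},\quad k_6=\frac{D-1}{D^4}.
\]
Also $|k_{r+1}|\le\max\{|k_r|,|k_{r-1}|\}$. Hence $k_r\le D^{-3}$ for all $r\ge2$.

The fundamental group of the complete graph on $I$ is free, and therefore residually finite. So this graph has finite connected covers of arbitrarily large girth. Take one whose girth exceeds both $N$ and $4\deg p$, and let $V_i$ be the fiber over $i$. Then (i) holds. Let $B'$ be the adjacency matrix of the cover, and put $x_v=p(B')\delta_v$.

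By lifting walks to the tree, we see that $\scal{x_v}{x_w}$ is the sum of $\tilde k_{\dist(\hat v,\hat w)}$ over the lifts $\hat w$ of $w$, where $\hat v$ is a fixed lift of $v$. By the girth condition, at most one of these lifts is within distance $2\deg p$ of $\hat v$. Thus $\scal{x_v}{x_w}=\tilde k_{\dist(v,w)}$. In particular the $x_v$ are unit vectors, and (ii) and (iii) follow.
\end{proof}

\begin{theorem}\label{t:N}
For every $N\ge2$,
\[
\sqrt N-1<\sup_d\kappa(N,d)\le\frac{2N}{1+\sqrt{4N-3}}<\sqrt N .
\]
Moreover, $\kappa(3,d)=3/2$ for every $d\ge2$.
\end{theorem}

\begin{proof}
We again use Lemma~\ref{l:dual}, and we begin with the upper bound. We may assume that the $\mu_i$ are centered and that $m=\sum_iM_{i,i}>0$. Independent couplings show that $M_{i,j}\ge0$, so $y=\cP/m\ge1$.

Fix $j$, and glue optimal two-marginal plans along $\mu_j$, so that $(\xi_i,\xi_j)$ is optimal for every $i$. Then $\sum_iM_{i,j}=\EE\scal{\sum_i\xi_i}{\xi_j}\le\sqrt{\cT M_{j,j}}$. Summing over $j$ gives $\cP^2\le Nm\cT$.

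Next, fix a residue $k$ modulo $N$. The pairs $\{i,j\}$ with $i\ne j$ and $i+j\equiv k$ are disjoint. Couple each of these pairs optimally, and let the pairs and the remaining variables be independent. This gives $\cT\ge m+\sum_{i\ne j,\ i+j\equiv k}M_{i,j}$, where the sum is over ordered pairs. Averaging over $k$ gives $\cT\ge m+(\cP-m)/N$. Altogether,
\[
\frac\cP\cT\le\min\Big\{\frac Ny,\ \frac{Ny}{N-1+y}\Big\}.
\]
The first expression decreases in $y$ and the second increases. They agree at $y=\frac12(1+\sqrt{4N-3})>\sqrt N$, which proves the upper bounds.

For $N=3$ the upper bound is $3/2$, and Example~\ref{e:three} below attains it in the plane. The number $\kappa(N,d)$ is nondecreasing in $d$. It is also nondecreasing in $N$, since we may add marginals equal to $\delta_0$. As $\sqrt2-1<1$ and $\sqrt6-1<3/2$, the lower bound holds for $N\le6$.

Let $N\ge7$. In the setting of Lemma~\ref{l:tree}, let $\mu_i$ be the law of $x_v$ when $v$ is uniform on $V_i$. Coupling along the matchings gives
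\[
\cP(\mu)\ge N+\frac{N(N-1)}\rho-N^2\varepsilon=N(1+\rho)-N^2\varepsilon .
\]
On the other hand, any $N$ vertices $v_i\in V_i$ induce a forest, which has at most $N-1$ edges. Since $N(N-1)\le D^3$,
\[
\Big\|\sum_ix_{v_i}\Big\|^2\le N+\frac{2(N-1)}\rho+\frac{N(N-1)}{D^3}+N^2\varepsilon\le(1+\rho)^2+1+N^2\varepsilon .
\]
The same bound holds for $\cT(\mu)$. We let $\varepsilon\downarrow0$ and use $\rho^2\big((1+\rho)^2+1\big)\le N(1+\rho)^2$ to conclude that
\[
\sup_d\kappa(N,d)\ge\frac{N(1+\rho)}{(1+\rho)^2+1}\ge\frac{\rho^2}{1+\rho}>\frac{N-1}{1+\sqrt N}=\sqrt N-1 .\qedhere
\]
\end{proof}

Quadratic tuples lose only about half as much. When the $A_i$ have rank one, the next estimate corresponds to the bound of K\"onig, Lewis and Lin~\cite{KLL} for projections in $\ell_\infty^N$.

\begin{proposition}\label{p:quadN}
If $u$ is a quadratic $c$-splitting tuple with $N$ components, then $\frac12(1+\sqrt N)\,u$ is pairwise. If $N$ is a power of $4$, this factor is optimal in some dimension $d\le N$.
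\end{proposition}

\begin{proof}
The block matrix $\Pi=(A_i^{1/2}A_j^{1/2})_{i,j}$ has the same nonzero eigenvalues as $\sum_iA_i$. So $S=2\Pi-\Id$ has norm at most $1$. Let $\mu_i$ be finitely supported in $\ran A_i$. Write $\xi_i=A_i^{1/2}\zeta_i$ with $\zeta_i\in\ran A_i$, and put $s_i^2=\EE\|\zeta_i\|^2=2\int u_i\,d\mu_i$. Since $\scal{\xi_i}{\xi_j}=\scal{\zeta_i}{\Pi_{i,j}\zeta_j}$, we have
\[
2M_{i,j}\le\delta_{ij}s_i^2+s_i\big(\EE\|S_{i,j}\zeta_j\|^2\big)^{1/2},
\qquad\text{while}\qquad\sum_i\EE\|S_{i,j}\zeta_j\|^2\le s_j^2 .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
2\cP(\mu)\le\sum_is_i^2+\Big(\sum_is_i^2\Big)^{1/2}\sum_js_j\le(1+\sqrt N)\sum_is_i^2,
\]
and Lemma~\ref{l:dual} applies.

If $N=4^k$, let $W$ be the $k$th tensor power of the $4\times4$ matrix with $1$ on the diagonal and $-1$ elsewhere. Then $W^2=N\Id$, so $\frac12(\Id+W/\sqrt N)$ is an orthogonal projection, of rank $d$, say. It is the Gram matrix of vectors $a_i\in\RR^d$ with $\sum_ia_ia_i^T=\Id$. Take $A_i=a_ia_i^T$ and $\mu_i=\frac12(\delta_{a_i}+\delta_{-a_i})$. Then $2\sum_i\int u_i\,d\mu_i=N$ and $\cP(\mu)=\sum_{i,j}|\scal{a_i}{a_j}|=\frac12N(1+\sqrt N)$.
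\end{proof}

Apply the last construction to the largest power of $4$ not exceeding $\min\{N,d\}$. Together with Theorems~\ref{t:dim} and~\ref{t:N}, it determines the order of $\kappa$ for all $N$ and $d$:
\[
\tfrac14\sqrt{\min\{N,d\}}\le\kappa(N,d)\le2\sqrt{\pi\min\{N,d\}} .
\]

Our last example shows that a single planar configuration is extremal for both of the constants $4/3$ and $3/2$.

\begin{example}\label{e:three}
Let $e_1,e_2,e_3$ be unit vectors in $\RR^2$ with $\scal{e_i}{e_j}=-\frac12$ for $i\ne j$, and let $\mu_i=\frac12(\delta_{e_i}+\delta_{-e_i})$. Then $\cP(\mu)=6$ and $\cT(\mu)=\|e_1+e_2-e_3\|^2=4$.

The matrices $A_i=\frac23e_ie_i^T$ sum to $\Id$, and their tuple is given by $u_i(ze_i)=\frac34z^2$. It expresses the inequality
\[
\|z_1e_1+z_2e_2+z_3e_3\|^2\le\tfrac32\,(z_1^2+z_2^2+z_3^2).
\]
Formula~\eqref{quadf} gives $f_{i,i}(ze_i)=\frac12z^2$ and $f_{i,j}(ze_i)=\frac14z^2$ for $j\ne i$, so $\sum_jf_{i,j}=\frac43u_i$. No smaller factor works, because $2\sum_i\int u_i\,d\mu_i=\frac92=\frac34\cP(\mu)$.

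Now let $u_i=\frac23+\iota_{[-e_i,e_i]}$. This is a $c$-splitting tuple of $\{\pm(e_1,e_2,-e_3)\}$, and it expresses the inequality
\[
\|z_1e_1+z_2e_2+z_3e_3\|^2\le4\qquad\text{for } |z_1|,|z_2|,|z_3|\le1 .
\]
The functions $f_{i,i}=\frac12+\iota_{[-e_i,e_i]}$ and $f_{i,j}=\frac14+\iota_{[-e_i,e_i]}$ for $j\ne i$ satisfy~\eqref{young}, and $\sum_jf_{i,j}=\frac32u_i$. Again no smaller factor works, because $2\sum_i\int u_i\,d\mu_i=4=\frac23\cP(\mu)$.
\end{example}

\end{document}
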